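\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}

\title{Continuation of the Multivariate CLT from an Open Set:\\ Odd Rank, Even Rank and Matrix Norming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a sum of iid random vectors, or a L\'evy process at long or short times, converges after shifting and scaling to $N(0,B)$, $B\ne0$, on an open set of positive Gaussian measure. Must it converge on the whole space? We show that, under scalar norming, the answer is always yes if and only if the rank of $B$ is odd. For even rank there are counterexamples near every nonzero point of the support. The same holds under matrix norming in every dimension $d\ge2$. For scalar norming, and for matrix norming with invertible $B$, convergence does extend if the open set contains the origin, if the normed variables are tight, or, at long times, if some moment of positive order is finite.
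\end{abstract}

\section{Introduction}

Let $S_n$ be a sum of $n$ iid random vectors in $\R^d$. Grabchak \cite{Grabchak} showed that $a_nS_n-\xi_n$ converges to a possibly degenerate Gaussian distribution $N(0,B)$, for some scalars $a_n$ and vectors $\xi_n$, exactly when the truncated second moment matrix is slowly varying in a suitable sense. He also treated L\'evy processes at long and short times. Criteria for norming by matrices are given in \cite{HK} and \cite{MM}. In this paper we assume only that the Gaussian limit is seen on some open set, which may be very small, and we ask whether the central limit theorem follows.

Questions of this kind belong to the theory of restricted convergence, see the survey \cite{Rossberg94}. For $d=1$, Rossberg and Siegel \cite{RS} proved that convergence to the normal distribution function on a half-line continues to the whole line; see also \cite{Rossberg79}. Related uniqueness theorems for half-lines and half-spaces can be found in \cite{Kwasnicki} and in the work of Ostrovskii and Ulanovskii cited there. These results use information about an entire tail. A small ball gives no such information. The normed sums need not be tight, and a shifted compound Poisson distribution can agree with a Gaussian on the ball (let one jump land in it and several jumps overshoot it).

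The multivariate answer turns out to depend on parity. Under scalar norming, convergence always continues when the rank $k$ of $B$ is odd, and it can fail to continue when $k$ is even. The reason is as follows. If continuation fails, we produce a limiting density that is an entire function of the time $u$, and we show that, up to a change of origin and scale, it equals
$$
(u/2\pi)^{k/2}e^{-u|x|^2/2}
$$
on a ball. This is entire in $u$ only for even $k$. For even $k$ it does occur, through the cancellation of very large jumps. The same analysis, carried out for matrix norming, shows that there are no counterexamples when the open set contains the origin or the norming is of polynomial size.

Section 2 contains definitions and background. The results are stated in Section 3 and proved in Section 4.

\section{Preliminaries}

Throughout, $B\ne0$ is a symmetric nonnegative-definite $d\times d$ matrix with range $V$ and rank $k$. Thus $V$ is the support of $N(0,B)$. We write $\|\cdot\|$ for the operator norm and $\hat\sigma(z)=\int e^{i\ip zx}\sigma(\rd x)$ for the Fourier transform. The letter $C$ denotes constants whose values may change.

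\begin{defn}
Fix $c\in\{0,\infty\}$ and an open set $U\subset\R^d$. We say that $Z_t\to\gamma$ on $U$ as $t\to c$ if $\rE f(Z_t)\to\int f\,\rd\gamma$ for every continuous $f$ with compact support in $U$.
\end{defn}

We consider two kinds of non-stochastic \emph{norming} $a_t$. In \emph{scalar norming}, $a_t$ is a positive number, which we identify with a multiple of the identity. In \emph{matrix norming}, $a_t$ is an invertible $d\times d$ matrix, and \emph{in this case we always assume that $B$ is invertible}. No regularity in $t$ is required. We call $Z_t$ tight as $t\to c$ if $\lim_{r\to\infty}\limsup_{t\to c}P(|Z_t|>r)=0$.

For a L\'evy process $X$ with Gaussian part $A$ and L\'evy measure $M$, set
$$
h_X(\theta)=\ip\theta{A\theta}+\int\left(1\wedge\ip\theta x^2\right)M(\rd x),\qquad\theta\in\R^d.
$$
Note that $h_X(r\theta)$ is nondecreasing in $r\ge0$. We need two classical concentration inequalities, see Chapter III of \cite{Petrov}. With an absolute constant $C$,
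\begin{equation}\label{eq:conc}
\sup_{s\in\R}P\left(|\ip\theta{X_t}-s|\le1\right)\le C\left(th_X(\theta)\right)^{-1/2},
\end{equation}
and, if $S_n=Y_1+\dots+Y_n$ with iid terms,
\begin{equation}\label{eq:conc2}
\sup_{s\in\R}P\left(|\ip\theta{S_n}-s|\le1\right)\le C\left(n\rE\left[1\wedge\ip\theta{Y_1-Y_2}^2\right]\right)^{-1/2}.
\end{equation}
In the other direction, discarding the jumps of $\ip\theta X$ that exceed $1$ in size and applying Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\sup_{s\in\R}P\left(|\ip\theta{X_t}-s|\le\epsilon\right)\ge1-\epsilon^{-2}th_X(\theta),\qquad0<\epsilon\le1.
\end{equation}
We also use the fact that an infinitely divisible distribution with an atom has no Gaussian part and a finite L\'evy measure (Theorem 27.4 in \cite{Sato}).

Following \cite{Grabchak}, for a matrix-valued function $\Theta_\bullet$ we write $\Theta_\bullet\in MRV_0^c(B')$ if $\tr\Theta_r$ is slowly varying at $c$ and $\Theta_r/\tr\Theta_r\to B'$ as $r\to c$.

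\section{Main Results}

We begin with sums.

\begin{thrm}\label{thm:sums}
Let $Y_1,Y_2,\dots$ be iid in $\R^d$, let $a_n$ be a scalar or matrix norming, let $\xi_n\in\R^d$, and set $Z_n=a_n\sum_{i=1}^nY_i-\xi_n$. Assume that $Z_n\to N(0,B)$ on an open set $U$ that meets $V$. Then $Z_n\cond N(0,B)$ if any one of the following holds:
\begin{enumerate}
\item the norming is scalar and $k$ is odd;
\item $0\in U$;
\item $\log|\det a_n|=O(\log n)$.
\end{enumerate}
Condition 3 is satisfied if $\rE|Y_1|^\delta<\infty$ for some $\delta>0$, or if $\{Z_n\}$ is tight.
\end{thrm}

The result for L\'evy processes covers both long and short times.

\begin{thrm}\label{thm:levy}
Fix $c\in\{0,\infty\}$. Let $X$ be a L\'evy process in $\R^d$, let $a_t$ be a scalar or matrix norming, let $\xi_t\in\R^d$, and set $Z_t=a_tX_t-\xi_t$. Assume that, for an open set $U$ that meets $V$,
\begin{equation}\label{eq:local}
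Z_t\to N(0,B)\ \text{ on } U\ \text{ as } t\to c.
\end{equation}
Then $Z_t\cond N(0,B)$ as $t\to c$ if any one of the following holds:
\begin{enumerate}
\item the norming is scalar and $k$ is odd;
\item $0\in U$;
\item $\log|\det a_t|=O(|\log t|)$ as $t\to c$.
\end{enumerate}
Condition 3 is satisfied if $c=\infty$ and $\rE|X_1|^\delta<\infty$ for some $\delta>0$, or if $Z_t$ is tight as $t\to c$.
\end{thrm}

Without these conditions the conclusion can fail.

\begin{thrm}\label{thm:example}
Let $x_0\in V\setminus\{0\}$. Consider either scalar norming with $k$ even or matrix norming with $d\ge2$. There exist an open set $U\ni x_0$, a L\'evy process $X$, a norming $a_t$, and vectors $\xi_t$ such that \eqref{eq:local} holds both for $c=0$ and for $c=\infty$, but there is no sequence $t_n\to c$ along which $X_{t_n}$ converges in distribution to $N(0,B)$ under any shifts and any norming of the same kind.
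\end{thrm}

Restricting to integer times gives counterexamples for sums. Together, the three theorems identify the points near which the Gaussian limit can be tested.

\begin{cor}
Consider sums, or L\'evy processes at long times, or L\'evy processes at short times. Call $x_0\in V$ determining if convergence to $N(0,B)$ on a neighborhood of $x_0$ always implies convergence in distribution. Under scalar norming, $x_0$ is determining if and only if $k$ is odd or $x_0=0$. Under matrix norming with $d\ge2$, it is determining if and only if $x_0=0$.
\end{cor}

For $U=\R^d$, the next statement is the criterion of Theorems 1 and 2 in \cite{Grabchak}. The general case follows from that one and our first two theorems.

\begin{cor}
Let $U$ be an open set that meets $V$, and assume that $k$ is odd or $0\in U$. For sums with $Y_1\sim\mu$, let $c=\infty$ and
$$
\Theta_r=\int_{|x|\le r}xx^T\mu(\rd x)-\int_{|x|\le r}x\,\mu(\rd x)\int_{|x|\le r}x^T\mu(\rd x).
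$$
For a L\'evy process with L\'evy measure $M$ and no Gaussian part, let $c\in\{0,\infty\}$ and $\Theta_r=\int_{|x|\le r}xx^TM(\rd x)$. In either case, some shifts and scalar norming give convergence to $N(0,B)$ on $U$ if and only if $\Theta_\bullet\in MRV^c_0(B/\tr B)$.
\end{cor}

\section{Proofs}

After a linear change of coordinates, we may assume that $B$ is the orthogonal projection onto $V$. We write $\gamma=N(0,B)$. Note that two Gaussian distributions that agree on an open set of positive mass are equal.

Our first lemma says that unbounded variation gives unique continuation. In one dimension it is a relative of the gap theorems of Levinson and Beurling, see Chapter VII of \cite{Koosis}.

\begin{lemma}\label{lem:uc}
Let $\nu$ be a L\'evy measure on the closed unit ball of $\R^d$, let $\phi(z)=\int(1-\cos\ip zy)\nu(\rd y)$, and let $S$ be the orthogonal complement of $\{\theta:\int|\ip\theta y|\nu(\rd y)<\infty\}$. If a finite signed measure $\sigma$ with $|\hat\sigma|\le Ce^{-\phi}$ vanishes on an open set $O$, then it vanishes on $O+S$.
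\end{lemma}

\begin{proof}
We may take $\nu$ to be symmetric. It suffices to show that, for every $\varphi\in C_c^\infty(\R^d)$, the support of $f=\varphi*\sigma$ is invariant under translations by $S$. Let $S_0$ be the largest linear subspace that leaves $\supp f$ invariant, let $\Pi$ be the orthogonal projection onto $S_0^\perp$, and assume that $S\not\subset S_0$. Then $\int|\Pi y|\nu(\rd y)=\infty$. By compactness of the sphere, there is a unit vector $v\in S_0^\perp$ such that, for every $\delta>0$, the convex cone
$$
\Gamma=\{y:|\Pi y-\ip vyv|\le\delta\ip vy\}
$$
satisfies $\int_\Gamma\ip vy\nu(\rd y)=\infty$. We show that $x_1\notin\supp f$ implies $x_1-rv\notin\supp f$ for all $r>0$. By symmetry the same holds for $-v$, which contradicts the maximality of $S_0$.

Choose $\epsilon>0$ so that $f(x)=0$ whenever $|\Pi(x-x_1)|<3\epsilon$. Take $\delta=\epsilon/(r+\epsilon)$ and fix $x$ with $|x-x_1+rv|<\epsilon$. Then
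\begin{equation}\label{eq:zero}
f(x+y)=0\quad\text{for all }y\in\Gamma\text{ with }r\le\ip vy\le r+\epsilon.
\end{equation}
We must show that $f(x)=0$.

For $j\ge0$ let $\Gamma_j=\{y\in\Gamma:2^{-j-1}<\ip vy\le2^{-j}\}$, $\lambda_j=\nu(\Gamma_j)$, and $n_j=\lfloor(2^{-12}\lambda_j)\wedge(\epsilon2^{j-1})\rfloor$. Then $\sum2^{-j}n_j=\infty$, so $\{n_j\}$ is unbounded. Choose $j_1$ with $n_{j_1}\ge1$, and let $j_{i+1}$ be the first $j>j_i$ with $n_j\ge2n_{j_i}$. Set $N_i=n_{j_i}$ and $\ell_i=2^{-j_i}N_i\le\epsilon/2$. Since $\sum_{j_i\le j<j_{i+1}}2^{-j}n_j\le4\ell_i$, we have $\sum\ell_i=\infty$.

Fix $i$ and write $N=N_i$, $\lambda=\lambda_{j_i}$, $\rho=\lambda^{-1}\nu|_{\Gamma_{j_i}}$, and $Tf(w)=\int f(w+y)\rho(\rd y)$. Since $|1-\hat\rho|^2\le2\phi/\lambda$, Fourier inversion gives
$$
\|(1-T)^Nf\|_\infty\le C\sup_{s\ge0}(2s/\lambda)^{N/2}e^{-s}\le C(N/\lambda)^{N/2}\le C64^{-N},
$$
where $C$ does not depend on $i$ or $j_1$. Let $R(s)=\sum_{l<N}\binom{N+l-1}ls^l$ be the truncated Taylor series of $(1-s)^{-N}$. Its coefficients sum to at most $4^N$, and
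$$
(1-s)^NR(s)=1-\sum_{l=N}^{2N-1}\kappa_ls^l,\qquad\sum_l|\kappa_l|\le8^N.
$$
Substituting $T$ for $s$, we find that for every $w\in\R^d$
\begin{equation}\label{eq:step}
|f(w)|\le8^{N_i}\sup\{|f(w+y)|:y\in\Gamma,\ \ell_i/2\le\ip vy\le\epsilon\}+C16^{-N_i}.
\end{equation}
Let $m_i$ be the supremum of $|f(x+y)|$ over those $y\in\Gamma$ with $(\ell_1+\dots+\ell_{i-1})/2\le\ip vy\le r+\epsilon$, where $\sup\emptyset=0$. Then $m_i=0$ for large $i$. By \eqref{eq:zero} and \eqref{eq:step}, $m_i\le8^{N_i}m_{i+1}+C16^{-N_i}$. Since $N_1+\dots+N_{i-1}\le N_i$,
$$
|f(x)|\le m_1\le C\sum_i2^{-N_i}\le2C2^{-N_1}.
$$
We can choose $N_1$ as large as we like, so $f(x)=0$.
\end{proof}

Without tightness, jumps that escape to infinity may cancel each other. For this reason our limits have the following form.

\begin{defn}
A Poisson family on a Euclidean space is a family of measures
$$
p_u=q_u*H_u,\qquad H_u=e^{-\lambda u}\sum_{j\ge0}\frac{u^j}{j!}\eta_j,\qquad u\ge0.
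$$
Here $q_u$ is the distribution of $W_u$, where $W$ is a L\'evy process with jumps bounded by $1$; $\lambda\ge0$; $\eta_j$ is a positive measure of mass at most $\lambda^j$; and $\eta_0$ is concentrated on one point or is zero. We write $\Sigma$ and $\nu$ for the Gaussian part and the L\'evy measure of $W$.
\end{defn}

Any finite part $\pi$ of $\nu$ can be moved from $W$ into $H$: add its mass to $\lambda$ and replace $\eta_j$ by $\sum_i\binom ji\pi^{*i}*\eta_{j-i}$. For a Poisson family on $\R^d$ and $\beta\in(0,1]$, define the subspace
\begin{align}
L_\beta&=\Big\{\theta\in V:\Sigma\theta=0,\ \int|\ip\theta y|^\beta\nu(\rd y)<\infty\Big\}\nonumber\\
&=\Big\{\theta\in V:\int_1^\infty h_W(r\theta)r^{-1-\beta}\rd r<\infty\Big\}.\label{eq:L}
\end{align}
The second equality follows from Fubini's theorem.

\begin{lemma}\label{lem:extend}
Let $\{p_u\}$ be a Poisson family on $\R^d$, and let $\gamma'$ be a Gaussian distribution whose covariance matrix has range $V$. Assume that, for some $u>0$, $p_u=\gamma'$ on an open set $O$ with $\gamma'(O)>0$. Then the range of $\Sigma$ lies in $V$, $\nu(\R^d\setminus V)<\infty$, and $p_u=\gamma'$ on $O+(V\cap L_1^\perp)$. In particular, if $L_1=\{0\}$ then $p_u=\gamma'$.
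\end{lemma}

\begin{proof}
The projection of $p_u$ onto $V^\perp$ has an atom, hence so does that of $q_u$. This gives the first two claims. Let $\nu'$ be the sum of $\nu|_V$ and the measures $r^{-2}\rd r$ on the segments $\{re:0<r\le1\}$, where $e$ runs through an orthonormal basis of the range of $\Sigma$. For small $\epsilon>0$, both $|\hat p_u(z)|$ and $|\hat\gamma'(z)|$ are at most $\exp\{-\epsilon\int(1-\cos\ip zy)\nu'(\rd y)\}$. Now apply Lemma \ref{lem:uc} to $\epsilon\nu'$ and $p_u-\gamma'$, noting that $S=V\cap L_1^\perp$. The last claim holds because $\gamma'(O+V)=1$ and $p_u$ has mass at most $1$.
\end{proof}

The next lemma treats bounded variation. It is the source of the parity condition.

\begin{lemma}\label{lem:rigid}
Let $\{p_u\}$ be a Poisson family on $\R^m$, $m\ge1$, in which $W$ is the sum of its jumps and $\int|y|^\beta\nu(\rd y)<\infty$ for some $\beta\in(0,1)$. Let $J$ be an open ball. Assume that, for a nonmeager set of $u>0$, $p_u$ agrees on $J$ with some nondegenerate Gaussian distribution. Then there are $x_*\in\R^m$ and nonnegative-definite matrices $D_0,D_1$, with $D_0+D_1$ invertible, such that
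$$
p_u=N\left(x_*,(D_0+uD_1)^{-1}\right)\ \text{ on }J\ \text{ for all }u>0.
$$
Moreover, $\dim\ker D_0$ is even and positive, and $\nu(y:D_1y\ne0)<\infty$.
\end{lemma}

\begin{proof}
It suffices to prove the formula on each smaller concentric ball $J'$.

\emph{Step 1: the density is entire in $u$.} The set of $u>0$ for which $p_u$ agrees on $J$ with a Gaussian whose mean, covariance, and inverse covariance have norm at most $n$ is closed in $(0,\infty)$. By assumption, one of these sets contains an interval $[u_1,u_2]$ with $u_1<u_2$.

Fix $\delta\in(\beta,1)$. Take $\chi\in C_c^\infty(J)$ with $\chi=1$ on $J'$ and $|\hat\chi(z)|\le Ce^{-|z|^\delta}$; a Gevrey cutoff will do, see Section 1.4 of \cite{Hormander}. Since $|e^{i\ip zy}-1|\le2|z|^\beta|y|^\beta$, the function $u\mapsto\hat p_u(z)$ is entire, and $|\hat p_u(z)|\le\exp\{C|u|(1+|z|^\beta)\}$. Hence
$$
\Phi(u,z)=(2\pi)^{-m}\int\hat\chi(z-\zeta)\hat p_u(\zeta)\,\rd\zeta
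$$
is entire in $u$, and for $u\ge0$ it is the Fourier transform of $\chi p_u$. Using $|\zeta|^\beta\le|z|^\beta+|z-\zeta|^\beta$, we get, for some $\rho<\infty$,
$$
\log|\Phi(u,z)|\le C|u||z|^\beta+C(1+|u|)^\rho,\qquad u\in\mathbb C.
$$
For $u\in[u_1,u_2]$ we may replace $p_u$ by a Gaussian in the definition of $\Phi$. Using $|z-\zeta|^\delta\ge|z|^\delta-|\zeta|^\delta$, we get $\log|\Phi(u,z)|\le C-|z|^\delta$ for these $u$.

Substitute $u=\frac12(u_1+u_2)+\frac14(u_2-u_1)(w+1/w)$ and apply Hadamard's three circles theorem in $w$, with radii $1$, $R$, $R^2$. On $|w|=R$ this gives $\log|\Phi|\le-\frac12|z|^\delta+CR^2|z|^\beta+CR^{2\rho}$. Every $u\in\mathbb C$ arises from some $w$ with $1\le|w|\le C(1+|u|)$. Thus, for some $\rho'<\infty$,
$$
\log|\Phi(u,z)|\le-\tfrac14|z|^\delta+C(1+|u|)^{\rho'},\qquad u\in\mathbb C.
$$
So the inverse Fourier transform $p(u,x)$ of $\Phi$ is smooth in $x$, and it and its $x$-derivatives are entire functions of $u$ of finite order. For $u\ge0$ it is the density of $p_u$ on $J'$. Since $p_0=\eta_0$ lives on at most one point, $p(0,x)=0$.

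\emph{Step 2: the exponent is a polynomial.} For $u\in[u_1,u_2]$ and $x\in J'$,
\begin{equation}\label{eq:square}
p(u,x)^2=(2\pi)^{-m}\det D(u)\,e^{-2Q(u,x)},\qquad Q=\tfrac12(\nabla Q)^TD(u)^{-1}\nabla Q,
\end{equation}
where $Q(u,\cdot)$ is a quadratic polynomial with Hessian $D(u)$, and $\nabla Q=-\nabla\log p$. Hence the coefficients of $Q(u,\cdot)$ are rational functions of $p$ and its $x$-derivatives at one point of $J'$. They therefore extend to quotients of entire functions of finite order, and \eqref{eq:square} persists off a discrete set.

It follows that $e^{-2Q(\cdot,x)}$ is also such a quotient. A pole of $Q(\cdot,x)$ would be an essential singularity of this function, so there is none. Thus $e^{-2Q(\cdot,x)}$ is entire of finite order, and $Q(\cdot,x)$ is a polynomial. This holds for all $x\in J'$, so
$$
Q(u,x)=\sum_{j=0}^Nu^jQ_j(x),\qquad Q_N\not\equiv0,
$$
where the $Q_j$ are real polynomials of degree at most two. By \eqref{eq:square}, the polynomial $\det D(u)$ vanishes at $u=0$ and is the square of an entire function. In particular, $N\ge1$.

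For $u>0$, the support of $q_u$ is the closed additive semigroup generated by $0$ and $\supp\nu$. Hence $\supp p_u$ does not depend on $u>0$, and $p_u(J')>0$ for all $u>0$. By \eqref{eq:square}, $\det D(u)\ne0$ for all $u>0$. By continuity, $D(u)$ is then positive definite, and $\min_{\R^m}Q(u,\cdot)=0$. Consequently $Q_0$ and $Q_N$ are convex and nonnegative on $\R^m$.

\emph{Step 3: the polynomial is linear in $u$.} Let $J''$ be a concentric ball smaller than $J'$. After moving a finite part of $\nu$ into $H$, we may assume that $J''-\supp\nu\subset J'$. Let
$$
n_u=e^{-\lambda u}\sum_jj\frac{u^j}{j!}\,q_u*\eta_j.
$$
Differentiating $\int f\,\rd p_u$ for $f\in C_c^\infty(J'')$ shows that $n_u$ has a density $n(u,x)\ge0$ on $J''$, and that there
$$
\partial_up(u,x)=\int\big(p(u,x-y)-p(u,x)\big)\nu(\rd y)-\lambda p(u,x)+u^{-1}n(u,x).
$$
Define
$$
\Psi_u(x)=\int\left(1-e^{Q(u,x)-Q(u,x-y)}\right)\nu(\rd y).
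$$
Dividing the previous equation by $p$ gives, uniformly on $J''$ as $u\to\infty$,
\begin{equation}\label{eq:eik}
\Psi_u(x)=Nu^{N-1}Q_N(x)+O(u^{N-2})-\lambda+\frac{n(u,x)}{u\,p(u,x)}.
\end{equation}
We now bound the last term. For large $u$ we have $p\ge\exp(-C_1u^N)$ on $J''$, for some $C_1>0$. For any $s,l>0$, the terms of $n_u$ with $j\le l$ sum to at most $lp_u$. Since $j\le e^{(s+1)j-sl}$ for $j>l$, the other terms have total mass at most $\exp(\lambda ue^{s+1}-sl)$. With $l=(C_1u^N+\lambda ue^{s+1})/s$ we obtain
$$
\int_{J''}\frac{n(u,x)}{p(u,x)}\,\rd x\le l\operatorname{vol}(J'')+1.
$$
As $s$ is arbitrary, the $L^1(J'')$ norm of the last term in \eqref{eq:eik} is $o(u^{N-1})$ if $N\ge2$, and it is $O(1)$ if $N=1$.

Assume that $N\ge2$. Then $u^{1-N}\Psi_u\to NQ_N$ in $L^1(J'')$. Since $Q(u,x)-Q(u,x-y)$ is affine in $x$, each $\Psi_u$ is concave, and hence so is $Q_N$. Being also convex, nonnegative, and nonzero, $Q_N$ is a positive constant. But then $|\nabla Q|=O(u^{N-1})$ on $J'$, and the inequality $1-e^s\le|s|^\beta$ gives $\Psi_u\le Cu^{(N-1)\beta}$. This is a contradiction, so $N=1$.

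The nonnegative polynomials $Q_0$ and $Q_1$ both vanish at the minimizer $x_*$ of $Q(1,\cdot)$. Thus $Q_j(x)=\frac12\ip{x-x_*}{D_j(x-x_*)}$, which proves the formula for $p_u$. By simultaneous diagonalization, $\det(D_0+uD_1)$ vanishes at $u=0$ to order $\dim\ker D_0$. By Step 2, this order is even and positive.

\emph{Step 4: the L\'evy measure.} Let $\omega_j(x,y)=Q_j(x)-Q_j(x-y)$, which is $O(|y|)$ for $x\in J''$. Since $\int_{J''}\Psi_u\,\rd x$ is bounded as $u\to\infty$, so is
$$
\int\!\!\int_{J''}e^{\omega_0}\left(1-e^{u\omega_1}\right)\rd x\,\nu(\rd y).
$$
The set $\{\omega_1<0\}$ contributes $O(u^\beta)$. If $\{\omega_1>0\}$ had positive measure, its contribution would tend to $-\infty$ exponentially fast, so it is a null set. Monotone convergence now shows that $\{\omega_1\ne0\}$ has finite measure. If $D_1y\ne0$, then $\omega_1(x,y)\ne0$ for almost every $x$. Hence $\nu(y:D_1y\ne0)<\infty$.
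\end{proof}

\begin{lemma}\label{lem:types}
Let $Y_n\cond N(0,uB)$ with $u>0$, let $\sigma_n$ be a scalar or matrix norming, and assume that $\sigma_nY_n+y_n\to\gamma$ on an open set that meets $V$. Then $\sigma_nY_n+y_n\cond\gamma$ and $\|\sigma_n^{-1}\|\to\sqrt u$.
\end{lemma}

\begin{proof}
There are unit vectors $\theta_n\in V$ with $\sigma_n^T\theta_n\in V$ and $|\sigma_n^T\theta_n|=\|\sigma_n\|$. If $\|\sigma_n\|\to\infty$ along a subsequence, then the probability that $\ip{\theta_n}{\sigma_nY_n+y_n}$ lies in a given bounded set tends to zero along it. This is impossible, so $\sigma_n$ is bounded, and then so is $y_n$. For any limit point $(\sigma,y)$, the distribution $N(y,u\sigma B\sigma^T)$ agrees with $\gamma$ on the open set, and hence equals $\gamma$. Thus $y=0$ and $\sqrt u\,\sigma$ is orthogonal.
\end{proof}

From here through the proof of Theorem \ref{thm:levy}, we assume \eqref{eq:local} and write $h=h_X$.

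\begin{lemma}\label{lem:bounds}
There is a $K\ge1$ such that, for $t$ near $c$,
\begin{equation}\label{eq:K}
th(a_t^T\theta)\le K\ \text{ if }|\theta|\le1,\qquad th(a_t^T\theta)\ge1/K\ \text{ if }\theta\in V,\ |\theta|\ge1.
\end{equation}
Fix an integer $\Lambda>K^2$. For $s$ and $t$ near $c$,
\begin{equation}\label{eq:mono}
\|a_ta_s^{-1}\|\le1\quad\text{if }t\ge\Lambda s.
\end{equation}
Moreover, the last statement of Theorem \ref{thm:levy} holds.
\end{lemma}

\begin{proof}
The probability that $Z_t$ lies in a certain ball of radius $1$ is bounded below, so the upper bound follows from \eqref{eq:conc}. Next, take small balls in $U$ around $k+1$ affinely independent points of $V$. Every sufficiently thin slab with normal vector in $V$ misses one of them. So there is an $\epsilon\in(0,1)$ such that, for $t$ near $c$ and all unit vectors $\theta\in V$,
\begin{equation}\label{eq:slab}
\sup_{r\in\R}P\left(|\ip\theta{Z_t}-r|\le\epsilon\right)\le1-\epsilon.
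\end{equation}
With \eqref{eq:cheb}, this gives the lower bound. If \eqref{eq:mono} failed, some unit $\theta\in V$ would satisfy $|(a_ta_s^{-1})^T\theta|\ge1$. Then \eqref{eq:K} would give $1/K\le sh(a_t^T\theta)\le K/\Lambda$, which is false.

Assume that $c=\infty$ and $\rE|X_1|^\delta<\infty$, where we may take $\delta\le2$. Then $\int_{|x|>1}|x|^\delta M(\rd x)<\infty$, so $h(\theta)\le C|\theta|^\delta$ for $|\theta|\le1$. Now \eqref{eq:K} gives $\|a_t^{-1}\|=O(t^{1/\delta})$ and \eqref{eq:mono} gives $\|a_t\|=O(1)$. Condition 3 follows.

Finally, assume that $Z_t$ is tight. Up to a shift, $Z_{\Lambda t}$ is $a_{\Lambda t}a_t^{-1}$ times a sum of $\Lambda$ independent copies of $Z_t$. By \eqref{eq:slab}, the smallest singular value of $a_{\Lambda t}a_t^{-1}$ is therefore bounded below near $c$. With \eqref{eq:mono}, this gives condition 3, first for $t=\Lambda^i$ and then for all $t$.
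\end{proof}

We now construct the limits. Since we need uncountably many of them at once, we fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Every sequence in a compact metric space has a limit along $\mathcal U$, and any countable collection of such limits is attained along one ordinary subsequence.

Let $t_n\to c$, $u_0>0$, $b_n\in\R^d$, and $\alpha_n=a_{u_0t_n}$. By the L\'evy--It\^o decomposition,
$$
\alpha_nX_{ut_n}=uv_n+W^n_u+\Xi^n_u,\qquad u\ge0.
$$
Here $\Xi^n$ is the sum of the jumps of norm greater than $1$, with L\'evy measure $\pi_n$, and $W^n$ is an independent L\'evy process with mean zero. By \eqref{eq:K}, $\pi_n(\R^d)$ and $\rE|W_1^n|^2$ are bounded. So, along $\mathcal U$, the distributions of the $W_u^n$ converge to those of a L\'evy process $W$ with jumps bounded by $1$, $\pi_n(\R^d)\to\lambda$, and $\pi_n^{*j}(\cdot+b_n)\to\eta_j$ vaguely. This defines a Poisson family, which we call the \emph{limit family for $(t_n,u_0,b_n)$}. For every $u\ge0$,
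\begin{equation}\label{eq:vague}
P(\alpha_nX_{ut_n}-uv_n-b_n\in\cdot\,)\to p_u\quad\text{vaguely along }\mathcal U.
\end{equation}
Note that $v_n$, $W$, and $\lambda$ do not depend on $b_n$. The criterion for convergence of infinitely divisible distributions (Theorem 8.7 in \cite{Sato}) gives $h_{W^n}\to h_W$, so
\begin{equation}\label{eq:hW}
h_W(\theta)\le\ulim t_nh(\alpha_n^T\theta)\le h_W(\theta)+\lambda.
\end{equation}

\begin{lemma}\label{lem:propagate}
If $Z_{s_n}\cond\gamma$ for one sequence $s_n\to c$, then $Z_t\cond\gamma$ as $t\to c$.
\end{lemma}

\begin{proof}
Let $\varrho(t)$ be the Prokhorov distance between the distribution of $Z_t$ and $\gamma$. If $s_n\to c$, $\varrho(s_n)\to0$, and $s_n'/s_n\to u\in(0,\infty)$, then $a_{s_n}X_{s_n'}-(s_n'/s_n)\xi_{s_n}\cond N(0,uB)$. By Lemma \ref{lem:types},
\begin{equation}\label{eq:near}
\varrho(s_n')\to0\quad\text{and}\quad\|a_{s_n}a_{s_n'}^{-1}\|\to\sqrt u.
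\end{equation}
Hence $\liminf\varrho(2^j)=0$ as $2^j\to c$, and it suffices to show that $\varrho(2^j)\to0$. Also by \eqref{eq:near}, for small $\epsilon>0$ and $s$ near $c$, the bound $\varrho(s)\le\epsilon$ implies $\|a_sa_{2s}^{-1}\|\le2$.

Assume that $\limsup\varrho(2^j)>\epsilon$ for such an $\epsilon$. For either value of $c$, we can find integers $i_n<j_n$ with $2^{i_n}\to c$ and $t_n:=2^{j_n}\to c$ such that
$$
\varrho(2^{i_n})\to0,\qquad\varrho(2^j)\le\epsilon\ \text{ for }i_n\le j<j_n,\qquad\varrho(t_n)>\epsilon.
$$
By \eqref{eq:near}, $j_n-i_n\to\infty$. So, for each $l\in\mathbb N$, we have $\|a_{2^{-l}t_n}a_{t_n}^{-1}\|\le2^l$ for large $n$. Consider the limit family for $(t_n,1,\xi_{t_n}-v_n)$, in which $p_1=\gamma$ on $U$. For a unit vector $\theta\in V$, \eqref{eq:hW} and \eqref{eq:K} at time $2^{-l}t_n$ give $h_W(2^l\theta)+\lambda\ge2^l/K$. Thus $L_1=\{0\}$ by \eqref{eq:L}, and $p_1=\gamma$ by Lemma \ref{lem:extend}. This contradicts $\varrho(t_n)>\epsilon$.
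\end{proof}

Lemmas \ref{lem:extend} and \ref{lem:rigid} leave a gap, since $L_1$ may be larger than every $L_\beta$ with $\beta<1$. We close it by choosing $t_n$ to be typical on the logarithmic time scale. The step from summability to exponential decay adapts Datko's argument from stability theory \cite{Datko}.

\begin{lemma}\label{lem:typical}
There is a sequence $t_n\to c$ such that, for all $u_0\in[\Lambda,\Lambda^2]$ and all $b_n$, the limit family for $(t_n,u_0,b_n)$ has the following properties.\\
(a) $L_1=L_\beta$ for some $\beta<1$.\\
(b) If the norming is scalar, then $L_1=\{0\}$ or $L_1=V$.\\
(c) If condition 3 holds, then $\lim_{r\to\infty}h_W(r\theta)=\infty$ for all nonzero $\theta\in V$.
\end{lemma}

\begin{proof}
Let $G_i=(a_{\Lambda^i}a_{\Lambda^{i-1}}^{-1})^T$ for those integers $i$ to which \eqref{eq:mono} applies, and let $G_i$ be the identity otherwise. Let $\Omega$ be the compact space of sequences $\omega=(g_0,g_1,\dots)$ of matrices of norm at most $1$, with left shift $T$. Set $\omega^i=(G_i,G_{i-1},\dots)$. Let $\mathbb P$ be a weak limit point of $N^{-1}\sum_{i=1}^N\delta_{\omega^{\pm i}}$, where the sign is $+$ if $c=\infty$ and $-$ if $c=0$. Then $\mathbb P$ is $T$-invariant, and each point of its support is the limit of some $\omega^{i_n}$ with $\Lambda^{i_n}\to c$.

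Under condition 3, the sum $-\sum_{i=1}^N\log|\det G_{\pm i}|$ telescopes to $O(N)$. The function $-\log|\det g_0|$ is nonnegative and lower semicontinuous, so it is then $\mathbb P$-integrable. In this case, almost surely, all $g_j$ are invertible.

Let $F(\omega,\theta)=\sum_{j\ge0}\Lambda^j|g_{j-1}\cdots g_0\theta|$, where the first term is $|\theta|$. This is a norm on the subspace where it is finite, so
$$
\kappa(\omega)=\big(1+\sup\{F(\omega,\theta):|\theta|\le1,\ F(\omega,\theta)<\infty\}\big)^{-1}
$$
is positive. It is universally measurable by the projection theorem. If $F(\omega,\theta)<\infty$, then
$$
F(T\omega,\Lambda g_0\theta)=F(\omega,\theta)-|\theta|\le e^{-\kappa(\omega)}F(\omega,\theta),
$$
and hence $\Lambda^j|g_{j-1}\cdots g_0\theta|\le F(\omega,\theta)\exp\{-\sum_{i<j}\kappa(T^i\omega)\}$. By the ergodic theorem, the averages of $\kappa(T^i\omega)$ have a positive limit almost surely. So, for almost every $\omega$, the terms of $F(\omega,\theta)$ decay exponentially for every $\theta$ for which the series converges.

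Choose $\omega=\lim\omega^{i_n}$, with $\Lambda^{i_n}\to c$, such that $T^3\omega$ has this property and, under condition 3, all $g_j$ are invertible. Set $t_n=\Lambda^{i_n-3}$. Let $u_0\in[\Lambda,\Lambda^2]$ and $\alpha_n=a_{u_0t_n}$. By \eqref{eq:mono}, the limits
$$
g=\ulim(\alpha_na_{t_n}^{-1})^T,\qquad g'=\ulim(a_{\Lambda^3t_n}\alpha_n^{-1})^T
$$
exist, and $gg'=g_2g_1g_0$. For a unit vector $\theta\in V$ and $j\ge0$, let
$$
\ell_j=\ulim|(\alpha_na_{\Lambda^{-j}t_n}^{-1})^T\theta|=|g_{j+2}\cdots g_3\,g\theta|.
$$
These numbers are nonincreasing and at most $1$. By \eqref{eq:hW} and \eqref{eq:K} at time $\Lambda^{-j}t_n$,
$$
h_W(r\theta)\le K\Lambda^j\ \text{ if }r\ell_j<1,\qquad h_W(r\theta)+\lambda\ge\Lambda^j/K\ \text{ if }r\ell_j>1.
$$
So, for all but countably many $r$, the quantity $1+h_W(r\theta)$ lies between two fixed positive multiples of $1+\sum_j\Lambda^j1_{\{r\ell_j>1\}}$. By \eqref{eq:L}, $\theta\in L_\beta$ if and only if $\sum_j\Lambda^j\ell_j^\beta<\infty$.

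For $\beta=1$ this series is $F(T^3\omega,g\theta)$. Applying the exponential decay to a basis of $L_1$ gives (a). For scalar norming, $\ell_j$ does not depend on $\theta$, which gives (b). Under condition 3, $g$ is invertible and every $\ell_j$ is positive, which gives (c).
\end{proof}

The norming and the shifts may be unrelated at nearby times. Nevertheless, many times must share a single limit family.

\begin{lemma}\label{lem:share}
For any $t_n\to c$ there are $u_0\in[\Lambda,\Lambda^2]$, vectors $b_n$, and a nonmeager set $\mathcal T\subset[\Lambda,\Lambda^2]$ for which the limit family has the following property. For each $u\in\mathcal T$ there are a vector $m_u$ and an invertible matrix $\sigma_u$, scalar if the norming is scalar, such that $p_u$ is the vague limit along $\mathcal U$ of the distribution of $m_u+\sigma_uZ_{ut_n}$. In particular,
\begin{equation}\label{eq:window}
p_u=N(m_u,\sigma_uB\sigma_u^T)\ \text{ on }\ m_u+\sigma_uU.
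\end{equation}
\end{lemma}

\begin{proof}
Let $w=\Lambda^2$. In any Poisson family, $p_w\ge e^{-\lambda w}q_{w-u}*p_u$ for $u\le w$. Hence $\supp p_w$ contains a translate of $\supp p_u$.

Let $Y^0_n,\dots,Y_n^k$ be independent copies of $X_{wt_n}$, and let $\Delta_n$ be the $d\times k$ matrix with columns $Y_n^i-Y_n^0$. For $u\in[\Lambda,\Lambda^2]$, the limit family for $(t_n,u,\xi_{ut_n}-uv_n)$ has $p_u=\gamma$ on $U$. So the support of its $p_w$ contains $k+1$ affinely independent points. By \eqref{eq:vague}, there is an $r_u<\infty$ such that the event
$$
E_n(u)=\{\text{all $k$ singular values of }a_{ut_n}\Delta_n\text{ lie in }(1/r_u,r_u)\}
$$
satisfies $\ulim P(E_n(u))>0$.

Call $u$ and $u'$ equivalent if the norms of $a_{ut_n}a_{u't_n}^{-1}$ and its inverse have finite limits along $\mathcal U$. If $E_n(u)$ meets $E_n(u')$, then both norms are at most $r_ur_{u'}$. Hence the numbers $\ulim P(E_n(u))$ sum to at most $1$ over any set of pairwise inequivalent $u$. So there are countably many classes, and by Baire's theorem one of them is nonmeager.

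Take $u_0$ in this class, with the corresponding $\alpha_n$ and $v_n$. For $u$ in the class, $\sigma_{u,n}=\alpha_na_{ut_n}^{-1}$ has an invertible limit $\sigma_u$. With $b_n(u)=\sigma_{u,n}\xi_{ut_n}-uv_n$ we have
$$
\alpha_nX_{ut_n}-uv_n-b_n(u)=\sigma_{u,n}Z_{ut_n}.
$$
So the limit family for $(t_n,u_0,b_n(u))$ has $p_u\ne0$, and hence $p_w\ne0$. This means that, for some $r_u'<\infty$,
$$
\ulim P\left(|\alpha_nX_{wt_n}-wv_n-b_n(u)|<r_u'\right)>0.
$$
As before, the equivalence relation $\ulim|b_n(u)-b_n(u')|<\infty$ has only countably many classes. Let $\mathcal T$ be a nonmeager one, let $b_n=b_n(u')$ for some $u'\in\mathcal T$, and let $m_u=\ulim(b_n(u)-b_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
The last statement was proved in Lemma \ref{lem:bounds}. Take $t_n$ from Lemma \ref{lem:typical} and then the limit family from Lemma \ref{lem:share}. Write $L=L_1$. If $L=\{0\}$, then \eqref{eq:window} and Lemma \ref{lem:extend} show that, for $u\in\mathcal T$, $Z_{ut_n}\cond\gamma$ along a subsequence. In this case Lemma \ref{lem:propagate} completes the proof. We now assume that $L\ne\{0\}$ and show that all three conditions fail.

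Let $\Pi$ be the orthogonal projection onto $L$. By Lemma \ref{lem:extend}, we can move the jumps of $W$ that are not in $V$ into $H$. After doing so, there is a $v\in\R^d$ such that $W_u-uv$ takes values in $V$ and $\Pi(W_u-uv)$ is the sum of its jumps. Let $p_u'=p_u(\cdot+uv)$. For $u\in\mathcal T$, the coset $m_u-uv+V$ is charged by $p_u'$, and therefore by some $\eta_j$. There are only countably many such cosets. So, after passing to a nonmeager subset of $\mathcal T$, we may assume that this coset is the same set $V'$ for all $u\in\mathcal T$.

For $u\ge0$, let $\bar p_u$ be the image under $\Pi$ of the restriction of $p_u'$ to $V'$. This is a Poisson family on $L$ with L\'evy process $\Pi(W_u-uv)$. By \eqref{eq:window} and Lemma \ref{lem:extend}, for $u\in\mathcal T$ the measure $\bar p_u$ agrees, on the relatively open set
$$
O_u=\Pi\big(m_u-uv+\sigma_u(U\cap V)\big)\subset L,
$$
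with the nondegenerate Gaussian distribution on $L$ that has mean $\Pi(m_u-uv)$ and covariance $\Pi\sigma_uB\sigma_u^T\Pi$. If $0\in U$, then $O_u$ contains this mean. Using a countable base of balls and shrinking $\mathcal T$ once more, we find one ball $J\subset L$ that lies in every $O_u$, $u\in\mathcal T$, and that contains all of the means if $0\in U$. By Lemma \ref{lem:typical}(a), Lemma \ref{lem:rigid} applies. Thus
$$
\bar p_u=N\left(x_*,(D_0+uD_1)^{-1}\right)\ \text{ on }J\ \text{ for all }u>0,
$$
where $\dim\ker D_0$ is even and positive. In particular, $D_1\ne0$.

If the norming is scalar, then $L=V$ by Lemma \ref{lem:typical}(b), and $D_0+uD_1$ is scalar for all $u\in\mathcal T$. So $D_0$ is scalar and singular. Hence $D_0=0$ and $k$ is even. Thus condition 1 fails.

Let $\theta\in L$ be a unit vector. The mass $\bar p_u(J)$ is at most the $p_u$-measure of an open slab with normal $\theta$ and fixed width. By \eqref{eq:vague}, \eqref{eq:conc}, and \eqref{eq:K}, it is $O(u^{-1/2})$ as $u\to\infty$. If $0\in U$, then $x_*\in J$, and since the covariances $(D_0+uD_1)^{-1}$ are bounded for $u\ge1$, this mass is bounded away from zero. Thus condition 2 fails.

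Finally, let $\theta\ne0$ be in the range of $D_1$. Then $\Sigma\theta=0$, and Lemma \ref{lem:rigid} gives $\nu(y:\ip\theta y\ne0)<\infty$. So $h_W(r\theta)$ is bounded in $r$. By Lemma \ref{lem:typical}(c), condition 3 fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
We compare the sum with its accompanying compound Poisson process. After shifting $Y_1$, we may assume that $\rE\ip\theta{Y_1}=0$ whenever $\rE\ip\theta{Y_1}^2<\infty$. Let $\varphi$ be the characteristic function of $Y_1$, and let
$$
h(\theta)=\rE[1\wedge\ip\theta{Y_1}^2],\qquad\tilde h(\theta)=\rE[1\wedge\ip\theta{Y_1-Y_2}^2].
$$
These three functions depend only on the projection of $\theta$ onto the span of the support of $Y_1$, so we consider $\theta$ in this span. On its unit sphere $\tilde h$ is continuous and positive, and hence $1\wedge|\theta|^2\le C\tilde h(\theta)$. Conditioning on $Y_2$ lying in a large ball then gives $h\le C\tilde h$.

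We claim that $|\varphi(\theta)-1|^2=o(h(\theta))$ as $\theta\to0$. Let $\theta_n\to0$ with $\theta_n/|\theta_n|\to e$. For each $r>0$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\varphi(\theta_n)-1|\le{}&2h(\theta_n)+\big(h(\theta_n)P(|Y_1|>r)\big)^{1/2}\\
&+|\theta_n|\left(\big|\rE[\ip e{Y_1}1_{\{|Y_1|\le r\}}]\big|+o(1)\right).
\end{align*}
By Fatou's lemma, $\liminf h(\theta_n)/|\theta_n|^2\ge\rE\ip e{Y_1}^2>0$. Either this moment is infinite, or the truncated mean tends to zero as $r\to\infty$. The claim follows in both cases.

By \eqref{eq:conc2} and the convergence on $U$, $n\tilde h(a_n^Tz)$ is bounded for each $z\in\R^d$. Hence $n|\varphi(a_n^Tz)-1|^2\to0$. With $n=\lfloor t\rfloor$ and $s=\varphi(a_n^Tz)$,
$$
|s^n-e^{t(s-1)}|\le n|s-1|^2+|s-1|\to0\quad\text{as }t\to\infty.
$$
Let $X$ be the compound Poisson process with rate $1$ and steps distributed as $Y_1$. By Fourier inversion and dominated convergence,
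$$
\rE f(Z_{\lfloor t\rfloor})-\rE f(a_{\lfloor t\rfloor}X_t-\xi_{\lfloor t\rfloor})\to0
$$
for $f\in C_c^\infty(\R^d)$, and hence for all continuous $f$ with compact support. So convergence on $U$, tightness, and convergence in distribution each hold for the sums exactly when they hold for $X$. The moment assumption also passes to $X_1$. Now apply Theorem \ref{thm:levy}.
\end{proof}

The last proof superposes jumps at widely separated scales, as in Doeblin's construction of universal laws \cite{Doeblin}. Here the large jumps are arranged so that they can cancel.

\begin{proof}[Proof of Theorem \ref{thm:example}]
By Lemma \ref{lem:types}, it suffices to arrange that \eqref{eq:local} holds and that $Z_{t_n}$ is not tight for any $t_n\to c$. It also suffices to treat scalar norming with $d=k=2l$. Indeed, for $k<d$ we place the process in $V$. For matrix norming, we use the two-dimensional example in a plane containing $x_0$, together with an independent Brownian motion, normed by $t^{-1/2}$, in the orthogonal complement.

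Let $\mu=|x_0|^2$ and $b=15\mu/16$, and define $r(x)$ by
\begin{equation}\label{eq:r}
\mu/8+b(1-r(x))=|x|^2/2.
\end{equation}
On the segment from $x_0/\sqrt2$ to $x_0$ we have $3/5\le r\le13/15$. For $w\in\{0,1,\dots\}^4$, let $\bar w=w_1+\dots+w_4$ and
$$
f(x,w)=(2\pi)^{-l}b^{1-l}\,(\bar w)_{l-1}\,r(x)^{\bar w-l+1},
$$
where $(\cdot)_{l-1}$ is the falling factorial. Near the segment, $f\ge0$ and $\sum_w(1+\bar w)f(x,w)$ is bounded. The segment has volume zero, so it has a bounded open neighborhood $J\not\ni0$ on which these bounds hold and for which $\sum_w\int_Jf(x,w)\rd x\le\mu/512$. Let $\kappa$ be the measure on pairs $(x,w)$ that has density $1_J(x)f(x,w)$, plus an atom at $(0,0)$ that brings its total mass to $\mu/512$. Let $U$ be a ball around $x_0$ with $u^{-1/2}U\subset J$ for all $u\in[1,2]$.

Let $R_s=4^{s^3}$. Then $R_{i+1}\ge4R_i$ for integers $i$, and $R_{s+1/2}/R_s\to\infty$ as $|s|\to\infty$. Let $e_1,e_2$ be the first two coordinate vectors. For each $i\in\mathbb Z$, we introduce two independent Poisson streams of jumps. \emph{Clock jumps} of level $i$ equal $R_ie_1$ and have rate $\mu2^{-i}$. \emph{Marked jumps} of level $i$ equal
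$$
R_{i+1/2}\,x-\sum_{s=1}^4w_sR_{i+s}\,e_1+R_{i+5}\,e_2,
$$
where the marks $(x,w)$ arrive with intensity $2^{-i}\kappa$. Let $X$ be the sum of all of these jumps.

Write $t=u2^j$ with $j\in\mathbb Z$ and $u\in[1,2)$. Call a jump \emph{large} if it is a clock jump of level at least $j+1$ or a marked jump of level at least $j-4$. There are finitely many large jumps by time $t$. The expected sum of the norms of the other jumps is at most $C\sum_{i\le j}2^{j-i}R_i\le2CR_j$. Thus $X$ is a well-defined L\'evy process, and only the large jumps matter, as $|j|\to\infty$, in
$$
Z_t=\sqrt u\,(X_t-R_{j+5}e_2)/R_{j+1/2}.
$$

Collecting terms, write the sum of the large jumps minus $R_{j+5}e_2$ as a finite sum $\sum_{s\in\mathbb Z/2}R_{j+s}\zeta_s$. The joint distribution of the vectors $\zeta_s$ does not depend on $j$, and it is continuous in total variation in $u\in[1,2]$. Let $E$ be the event that $\zeta_s=0$ for all $s\ge1$. As $|j|\to\infty$, the sum divided by $R_{j+1/2}$ tends to $\zeta_{1/2}$ on $E$ and to infinity off $E$.

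Consider the $e_2$-coordinates of $\zeta_s$ for integers $s\ge1$. They vanish exactly when there is one large marked jump and its level is $j$. Let $(x,w)$ be its mark, and let $N_s$ be the number of clock jumps of level $j+s$. Then $E$ occurs exactly when, in addition, $N_s=w_s$ for $1\le s\le4$ and $N_s=0$ for $s\ge5$. In that case $\zeta_{1/2}=x$.

The number of large marked jumps and the sum $\sum_{s\ge5}N_s$ are both Poisson with mean $u\mu/16$, while $N_1+\dots+N_4$ is Poisson with mean $ub$. So, on $J$, the measure $P(E\cap\{\zeta_{1/2}\in\cdot\,\})$ has density
\begin{align*}
ue^{-u\mu/8}\,\rE f\big(x,(N_1,\dots,N_4)\big)
&=ue^{-u\mu/8}(2\pi)^{-l}b^{1-l}(ub)^{l-1}e^{-ub(1-r(x))}\\
&=(u/2\pi)^le^{-u|x|^2/2},
\end{align*}
by \eqref{eq:r}. After scaling by $\sqrt u$, this is the standard Gaussian density on $U$, whatever the value of $u$. Hence $Z_t\to\gamma$ on $U$, both as $t\to0$ and as $t\to\infty$. Finally, $E$ requires a Poisson variable to equal $1$, so $P(E)\le1/e$. Thus $Z_{t_n}$ is not tight for any $t_n\to c$.
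\end{proof}

\begin{thebibliography}{99}

\bibitem{Datko} R. Datko (1970). Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.} 32, 610--616.

\bibitem{Doeblin} W. Doeblin (1940). Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Math.} 9, 71--96.

\bibitem{Grabchak} M. Grabchak (2013). A note on the multivariate CLT and convergence of L\'evy processes at long and short times. arXiv:1306.1885.

\bibitem{HK} M. G. Hahn and M. J. Klass (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \emph{Ann. Probab.} 8, 262--280.

\bibitem{Hormander} L. H\"ormander (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

\bibitem{Koosis} P. Koosis (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

\bibitem{Kwasnicki} M. Kwa\'snicki (2019). Random walks are determined by their trace on the positive half-line. arXiv:1902.08481.

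\bibitem{MM} R. A. Maller and D. M. Mason (2015). Matrix normalized convergence of a L\'evy process to normality at zero. \emph{Stochastic Process. Appl.} 125, 2353--2382.

\bibitem{Petrov} V. V. Petrov (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem{Rossberg79} H.-J. Rossberg (1980). Limit theorems for identically distributed summands assuming the convergence of the distribution functions on a half axis. \emph{Theory Probab. Appl.} 24, 693--711.

\bibitem{Rossberg94} H.-J. Rossberg (1994). Limit theorems involving restricted convergence. \emph{Theory Probab. Appl.} 39, 298--314.

\bibitem{RS} H.-J. Rossberg and G. Siegel (1976). Continuation of convergence in the central limit theorem. \emph{Theory Probab. Appl.} 20, 866--868.

\bibitem{Sato} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\end{thebibliography}

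\end{document}
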